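\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Doubly minimax shrinkage of a normal mean matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of an $n\times p$ normal mean matrix with $n\ge p$. When $n\ge p+2$, singular value shrinkage improves on the maximum likelihood estimator for every linear combination of the columns, and it greatly reduces the Frobenius risk at low rank. We ask how much of this reduction survives if no linear combination of the rows may be harmed either. A reduction that is uniform over matrices of rank at most $r\ge1$ is possible if and only if $r\le p-3$. As $p\to\infty$ with $r=o(p)$, the largest such reduction is asymptotic to $2p\sqrt{np}-p^2$, uniformly in $n$. The best relative risk is therefore $(1-\sqrt{p/n})^2$ in the limit. Our estimators satisfy the row and column constraints exactly, at every mean matrix.
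\end{abstract}

\section{Introduction}
Let $Y\in\mathbb R^{n\times p}$ have independent entries $Y_{ij}\sim{\rm N}(M_{ij},1)$, where $M$ is unknown and $n\ge p$. Repeated observations reduce to this model after averaging and rescaling. Write $Z=Y-M$, and let $R(M,\hat M)=\E\|\hat M-M\|_{\rm F}^2$ be the Frobenius risk. The maximum likelihood estimator $Y$ has risk $np$. We call $\hat M$ \emph{column minimax} if
\begin{equation}\label{col}
\E[(\hat M-M)^\top(\hat M-M)]\preceq nI_p\quad\text{for every }M,
\end{equation}
and \emph{row minimax} if
\begin{equation}\label{row}
\E[(\hat M-M)(\hat M-M)^\top]\preceq pI_n\quad\text{for every }M.
\end{equation}
It is \emph{doubly minimax} if both hold. Condition \eqref{col} is minimaxity under the matrix quadratic loss: every $Mv$ is estimated at least as well as by $Yv$. Condition \eqref{row} says the same about every $M^\top u$. When rows are experimental units, it protects each unit and each contrast between units.

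For $n\ge p+2$, Efron and Morris (1972a) introduced
\[
\hat M_{\rm EM}=Y\{I_p-(n-p-1)(Y^\top Y)^{-1}\},
\]
and Matsuda and Komaki (2015) introduced the corresponding prior $\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2}$. Both give column minimax estimators (Matsuda and Strawderman, 2022). At every matrix of rank $r$, however large, $\hat M_{\rm EM}$ reduces the Frobenius risk by at least $(n-p-1)(p-r)$ (Matsuda, 2022, Lemma 3.1 and Proposition 3.1).

Matsuda, Komaki and Strawderman (2023) improved $\pi_{\rm SVS}$ in large samples by multiplying it by a scalar or a column-wise shrinkage factor. They also obtained the improvement under the matrix quadratic loss, for much smaller exponents. For the factor $\|M\|_{\rm F}^{-\gamma}$, their range narrows from $\gamma<p^2+p$ to $\gamma<2p-2$. This suggests that a matrix inequality limits how much one can shrink.

These guarantees all concern columns, and rows can suffer badly. Suppose that $p$ is fixed, $n$ is large, and the only nonzero entry of $M$ equals $\sqrt n$. Then $\hat M_{\rm EM}$ roughly halves that entry, so its row has squared error about $n/4$. Such harm to individual components is a classical concern (Efron and Morris, 1972b), as is improvement under many quadratic losses at once (Brown, 1975). The closest result on \eqref{row} that we know is due to Abu-Shanab, Kent and Strawderman (2012). After transposition, it allows James--Stein shrinkage of each row, damped by a factor below $2/n$. The total reduction is then less than $4p$, and it can vanish at large matrices of rank one.

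We ask how much singular value shrinkage is possible when rows and columns are both protected. We measure it by the guaranteed reduction at rank $r$,
\[
\Delta_r(\hat M)=np-\sup_{\rank M\le r}R(M,\hat M).
\]
Our main result is that, as $p\to\infty$ with $1\le r=o(p)$, uniformly in $n\ge p$,
\begin{equation}\label{main}
\sup_{\hat M\ \text{doubly minimax}}\Delta_r(\hat M)=(1+o(1))\,\bigl(2p\sqrt{np}-p^2\bigr).
\end{equation}
The best worst-case risk is thus $p(\sqrt n-\sqrt p)^2+o(p\sqrt{np})$. Without the constraints it is $o(np)$; see Donoho and Gavish (2014) for sharp results on thresholding. So the rows can be protected at a negligible fraction of $np$ exactly when $p/n\to1$, and almost the whole reduction is lost when $p/n\to0$. The upper bound in \eqref{main} uses only \eqref{row}. By transposition, \eqref{main} therefore also gives the best reduction under the usual matrix quadratic loss for square and wide matrices, which the assumption $n\ge p+2$ excludes.

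Section~\ref{sec:limit} bounds $\Delta_r$ for all $n$, $p$ and $r$. Section~\ref{sec:shift} gives a closed-form doubly minimax estimator for each $r\le p-3$, whose reduction has the optimal order when also $r\le p/2$. Section~\ref{sec:bulk} adds a second shrinkage to this estimator and reaches the constant in \eqref{main}. Two computations are deferred to the Appendix.

\section{Limit on the risk reduction of row minimax estimators}\label{sec:limit}
We use the differential inequality method of Hodges and Lehmann (1951) and Stein (1956). The new ingredient is a second-order term, of the kind considered by Bhattacharyya (1946), which links the risk of a strong row to the shrinkage applied elsewhere.

Call $\hat M$ equivariant if $\hat M(O_1YO_2)=O_1\hat M(Y)O_2$ for all orthogonal $O_1,O_2$. Averaging over the two orthogonal groups makes any row minimax estimator equivariant. By convexity, this preserves \eqref{row} and does not decrease $\Delta_r$.

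Let $\hat M$ be equivariant and row minimax. Its mean $\mu(M)=\E\hat M$ is smooth. Put $J_{kl}=\partial\mu_{kl}/\partial M_{kl}$. If $M$ is diagonal with entries $\theta_k\ge0$, sign changes show that $\mu(M)$ is diagonal, with entries $f_k$ that vanish when $\theta_k=0$. By \eqref{row}, $|f_k-\theta_k|\le\sqrt p$. Set $\theta_k=f_k=0$ for $k>p$.

\begin{lemma}\label{lem:mean}
At such an $M$, if $\theta_k\ne\theta_l$, then
\begin{equation}\label{J}
J_{kl}=\frac{\theta_kf_k-\theta_lf_l}{\theta_k^2-\theta_l^2},\qquad |J_{kl}-1|\le\frac{\sqrt p}{|\theta_k-\theta_l|}.
\end{equation}
Suppose that $\theta_r>0$ and that $\theta_k=0$ for $k>r$. Then $J_{ij}$ takes a common value $\kappa$ for $i,j>r$, and
\begin{equation}\label{second}
\frac{\partial^2\mu_{rj}}{\partial M_{ir}\partial M_{ij}}=\frac1{\theta_r}\Bigl(\frac{f_r}{\theta_r}-\kappa\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $E_{kl}$ denote the matrix units. For skew-symmetric $\Omega$, equivariance gives
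\begin{equation}\label{rot}
{\rm d}\mu_M[\Omega M]=\Omega\mu(M)
\end{equation}
at every $M$, and similarly on the right. Rotations in the $(k,l)$ plane yield
\[
{\rm d}\mu[\theta_lE_{kl}-\theta_kE_{lk}]=f_lE_{kl}-f_kE_{lk},\qquad
{\rm d}\mu[\theta_kE_{kl}-\theta_lE_{lk}]=f_kE_{kl}-f_lE_{lk}.
\]
Eliminating ${\rm d}\mu[E_{lk}]$ gives \eqref{J}. For $k>p$ the left rotation alone suffices.

Permutations show that $J_{ij}$ is constant on $i,j>r$. Now take $\Omega=E_{ir}-E_{ri}$ in \eqref{rot} and differentiate in the direction $E_{ij}$. Since $\Omega M=\theta_rE_{ir}$ and $\Omega E_{ij}=-E_{rj}$, the $(r,j)$ entry reads
\[
\theta_r\frac{\partial^2\mu_{rj}}{\partial M_{ir}\partial M_{ij}}-J_{rj}=-\kappa .
\]
By \eqref{J}, $J_{rj}=f_r/\theta_r$.
\end{proof}

\begin{theorem}\label{th:limit}
Let $1\le r\le p$, $a=n-r$ and $b=p-r$, and let $\hat M$ be row minimax. If $b\ge1$, then
\begin{equation}\label{upper}
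\Delta_r(\hat M)\le2(b-1)\sqrt{ab}-(b-1)^2.
\end{equation}
If $b\le2$, then $\Delta_r(\hat M)=0$.
\end{theorem}
\begin{proof}
Assume that $\hat M$ is equivariant. Products of distinct entries of $Z$ are orthonormal, and the coefficients of $\hat M$ on them are the corresponding derivatives of $\mu$. Hence Bessel's inequality gives
\begin{equation}\label{bessel}
R(M,\hat M)\ge\sum_{k,l}J_{kl}^2.
\end{equation}

Fix $\epsilon>0$ and $t_0$. Choose a smooth $\phi$ with compact support in $[t_0,\infty)$ such that $\int\phi^2=1$ and $\int\phi'^2\le\epsilon$. Let $t_1,\dots,t_r$ be independent with density $\phi^2$. Put $\theta_k=\Lambda^{r-k}e^{t_k}$ for $k\le r$ and $\theta_k=0$ otherwise. We write $\langle\cdot\rangle$ for the average over this prior. We will let $\Lambda\to\infty$, then $t_0\to\infty$, and then $\epsilon\to0$.

In this limit $\langle J_{kl}\rangle\to1$ whenever $\min(k,l)\le r$. For $k\ne l$ this follows from \eqref{J}. For $k=l$, integrate $J_{kk}-1=\partial(f_k-\theta_k)/\partial\theta_k$ by parts, noting that the total variation of the density of $\theta_k$ tends to zero. Thus \eqref{bessel} and Jensen's inequality give
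\begin{equation}\label{kappa}
\Delta_r(\hat M)\le ab\,(1-\langle\kappa\rangle^2)+o(1).
\end{equation}
For $b=0$ the first term is absent. Also $\Delta_r(\hat M)\ge0$ always, by \eqref{row}.

Let $b\ge1$, and write $\theta=\theta_r$, $f=f_r$ and $f'=\partial f/\partial\theta$. Apply Bessel's inequality to row $r$ of $\hat M-M$, now including the products $Z_{ir}Z_{ij}$ for the entry $(r,j)$. By Lemma~\ref{lem:mean},
\[
p\ge(f-\theta)^2+f'^2+\sum_{l<r}J_{rl}^2+b\frac{f^2}{\theta^2}+\frac{ab}{\theta^2}\Bigl(\frac f\theta-\kappa\Bigr)^2.
\]
Substitute $f=\theta-\psi/\theta$, and apply $x^2\ge2x-1$ to $f'$ and to $f/\theta$. Since $\theta$ stays in a compact set as $\Lambda\to\infty$, we obtain uniformly
\begin{equation}\label{ode}
\psi^2-2(b-1)\psi-2\frac{\partial\psi}{\partial t_r}+ab\Bigl(\frac f\theta-\kappa\Bigr)^2\le o(1).
\end{equation}
Integrate against $\phi(t_r)^2$. The first three terms give
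\[
\int\bigl[(\psi\phi)^2-2\psi\phi\{(b-1)\phi-2\phi'\}\bigr]\ge-\int\{(b-1)\phi-2\phi'\}^2\ge-(b-1)^2-4\epsilon.
\]
As $f/\theta\ge1-\sqrt p\,e^{-t_0}$, it follows that
\[
\langle\kappa\rangle\ge1-\frac{b-1}{\sqrt{ab}}-o(1).
\]
The limit on the right is positive because $a\ge b$. So \eqref{kappa} gives \eqref{upper}, which also settles the case $b=1$.

Finally let $b=2$. Add a singular value $\theta_{r+1}=x$ and put $\beta(x)=x-f_{r+1}$. Bessel's inequality for row $r+1$ gives
\[
\beta^2+(1-\beta')^2+(1-\beta/x)^2\le2+o(1)
\]
as $\theta_1,\dots,\theta_r\to\infty$, uniformly for bounded $x$. Hence $\beta^2+\beta'^2\le2(x\beta)'/x+o(1)$. Let $\xi$ have compact support and equal one on $[0,1]$. Integration against $x\xi^2$ over $x>0$ gives
\[
\int_0^1x\beta'^2\le4\int_0^\infty x\xi'^2+o(1).
\]
A logarithmic cutoff makes the last integral arbitrarily small. Moreover $|\beta''|\le\sqrt{2p}$, by the Cauchy--Schwarz inequality and \eqref{row}. Therefore $\kappa=1-\beta'(0)\to1$, and \eqref{kappa} gives $\Delta_r(\hat M)=0$.
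\end{proof}

The experiments of Matsuda, Komaki and Strawderman (2023) use $p=3$. In that dimension, any estimator whose risk stays a fixed amount below $np$ on all matrices of rank one must violate \eqref{row}.

\section{Improvement by shifted singular value shrinkage}\label{sec:shift}
We now construct doubly minimax estimators. Let $S=Y^\top Y=V\diag(\lambda_1,\dots,\lambda_p)V^\top$ with $\lambda_1\ge\dots\ge\lambda_p$. A \emph{multiplier} is a matrix $H=V\diag(h_1,\dots,h_p)V^\top$ such that each $h_k$ is a function of $\lambda$ and the map $S\mapsto H$ is bounded and Lipschitz. It defines the equivariant estimator
\[
\hat M_H=Y(I_p-H).
\]
Write $\partial_k=\partial/\partial\lambda_k$. Let $\cD H$ be the matrix, defined almost everywhere, with the eigenvectors of $S$ and the eigenvalues
\[
(\cD H)_k=2\partial_kh_k+\sum_{l\ne k}\frac{h_k-h_l}{\lambda_k-\lambda_l}.
\]
For unit vectors $u\in\mathbb R^n$ and $v\in\mathbb R^p$, put $y=Y^\top u$ and $K=H^2-2\cD H$. By Lemma~\ref{lem:stein} in the Appendix,
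\begin{align}
\cR_u(H)&:=\E\|(\hat M_H-M)^\top u\|^2-p=\E[y^\top Ky-2\tr H],\label{Ru}\\
\cC_v(H)&:=\E\|(\hat M_H-M)v\|^2-n=\E[v^\top\{SK-2(n-p)H\}v-2\tr H].\label{Cv}
\end{align}
Formulas of this type are due to Stein (1974) for the Frobenius loss and to Matsuda (2023) for the matrix quadratic loss.

The usual approach is to make these integrands nonpositive. For $H=tI_p$ in \eqref{Ru}, doing so for all $u$ requires $t\le2p/\lambda_1$, which is typically at most of order $p/n$. To reach the order $\sqrt{p/n}$, we transfer the expectation from rows to columns. Call unit vectors $(u,v)$ a \emph{singular pair} of $M$ if $Mv=\theta u$ and $M^\top u=\theta v$ for some $\theta\ge0$.

\begin{lemma}\label{lem:transfer}
For every singular pair and every multiplier $F$,
\[
\E[y^\top(F-\cD F)y]=\E[v^\top\{S(F-\cD F)-(n-p)F\}v].
\]
\end{lemma}
\begin{proof}
We have $u^\top ZFy=y^\top Fy-\theta v^\top Fy$ and $v^\top Z^\top YFv=v^\top SFv-\theta v^\top Fy$. Subtract the two identities of Lemma~\ref{lem:stein}. The terms containing $\theta$ cancel.
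\end{proof}

\begin{lemma}\label{lem:pairs}
Suppose that $O\preceq H\preceq2I_p$, and that $\cR_u(H)\le0$ and $\cC_v(H)\le0$ for every singular pair of every $M$. Then $\hat M_H$ is doubly minimax.
\end{lemma}
\begin{proof}
By equivariance, take $M$ diagonal with nonnegative entries. The sign changes that fix $M$ show that the matrices in \eqref{col} and \eqref{row} are diagonal. Their first $p$ diagonal entries correspond to singular pairs. For a row with index above $p$, we have $y\sim{\rm N}(0,I_p)$, and the risk is $\E\|(I_p-H)y\|^2\le p$.
\end{proof}

Fix $0\le r\le p-3$ and let $b=p-r$. Define
\[
\ell_k=(\lambda_k-n+2\sqrt{np})_+,\qquad L=\sqrt{np}+\ell_{r+1}+\frac1b\sum_{j>r}\ell_j,\qquad g_k=\frac1{\max(\ell_k,L)},
\]
and
\begin{equation}\label{H0}
H_0=\frac{b-2}3\,G,\qquad G=V\diag(g_1,\dots,g_p)V^\top,\qquad\gamma=\tr G.
\end{equation}
The Efron--Morris estimator shrinks in proportion to $1/\lambda_k$. Here $\lambda_k$ is first shifted by almost the noise level $n$, and the small singular values share one factor.

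\begin{theorem}\label{th:explicit}
For every singular pair,
\begin{equation}\label{slack}
\cR_u(H_0)\le-\E\bigl[\tfrac29\gamma\sqrt{np}\;v^\top H_0v\bigr],\qquad
\cC_v(H_0)\le-\E\bigl[(\tfrac29\gamma\sqrt{np}+n-p)\,v^\top H_0v\bigr].
\end{equation}
The estimator $\hat M_{H_0}$ is doubly minimax, and
\begin{equation}\label{gain0}
\Delta_r(\hat M_{H_0})\ge\frac{b(b-2)}{57\sqrt{np}}\Bigl(n-p+\frac b{86}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $c=(b-2)/3$ and $\Xi=\gamma G+\cD G$. We first show that $\Xi\succeq cG^2$. The eigenvalues of $\Xi$ are
\[
\Xi_k=g_k^2+2\partial_kg_k+\sum_{l\ne k}g_kg_l\Bigl(1-\frac{1/g_k-1/g_l}{\lambda_k-\lambda_l}\Bigr).
\]
Every summand is nonnegative, because $\lambda\mapsto\max(\lambda-n+2\sqrt{np},L)$ is $1$-Lipschitz. Outside a null set there are three cases.
\begin{itemize}
\item If $k>r$, then $\partial_kg_k\ge-(1+1/b)g_k^2$, and each other index $l>r$ contributes $g_k^2$. Hence $\Xi_k\ge(b-2-2/b)g_k^2$.
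\item If $k\le r$ and $\ell_k<L$, then $\partial_kg_k=0$ and $\Xi_k\ge(b+1)g_k^2$.
\item If $k\le r$ and $\ell_k>L$, then $\partial_kg_k=-g_k^2$. Each $j>r$ contributes at least
\[
\frac1{\ell_kL}\,\frac{L-\ell_j}{\ell_k-\ell_j}\ge g_k^2\Bigl(1-\frac{\ell_j}L\Bigr).
\]
Since $\sum_{j>r}\ell_j\le bL/2$, we get $\Xi_k\ge(b/2-1)g_k^2$.
\end{itemize}
For $b\ge3$, each of the three coefficients is at least $c$.

Next let $F=\varphi G$ with $\varphi=2c\gamma/(1+\gamma)$. Since $\gamma\le\sqrt{p/n}\le1$, we have $\varphi\le c$. The definition of $g_l$ gives $0\le-\partial_k\gamma\le\frac43\gamma g_k$, so $0\le-\partial_k\varphi\le\frac83c\gamma g_k$. With $K=H_0^2-2\cD H_0$,
\[
K_k=c^2g_k^2+2c\gamma g_k-2c\,\Xi_k,\qquad
(F-\cD F)_k=2c\gamma g_k-\varphi\,\Xi_k-2g_k\partial_k\varphi.
\]
The second exceeds the first by at least $c(\Xi_k-cg_k^2)\ge0$. Thus
\begin{equation}\label{KF}
K\preceq F-\cD F.
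\end{equation}

Let $W=S(F-\cD F)-(n-p)F-2(\tr H_0)I_p$. Its eigenvalues satisfy
\[
W_k\le2c\gamma g_k\Bigl\{\lambda_k-\frac1{g_k}+\frac83\lambda_kg_k-\frac{n-p}{1+\gamma}\Bigr\}.
\]
Here $\lambda_k-1/g_k\le n-2\sqrt{np}$. Together with $g_k\le1/\sqrt{np}$ and $p\ge3$, this gives $\lambda_kg_k\le\sqrt{n/p}\le\sqrt{np}/3$. Also $(n-p)/(1+\gamma)\ge n-\sqrt{np}$. The braces are therefore at most $-\sqrt{np}/9$, and
\[
W\preceq-\tfrac29\gamma\sqrt{np}\,H_0.
\]
By \eqref{Ru}, \eqref{KF} and Lemma~\ref{lem:transfer}, $\cR_u(H_0)\le\E[v^\top Wv]$. By \eqref{Cv}, \eqref{KF} and $F\preceq H_0$, we have $\cC_v(H_0)\le\E[v^\top\{W-(n-p)H_0\}v]$. This proves \eqref{slack}. Since $O\preceq H_0\preceq I_p$, Lemma~\ref{lem:pairs} shows that $\hat M_{H_0}$ is doubly minimax.

Summing the column bound over a basis of right singular vectors gives
\[
np-R(M,\hat M_{H_0})\ge c\,\E\bigl[\gamma(n-p+\tfrac29\gamma\sqrt{np})\bigr].
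\]
If $\rank M\le r$, then $\lambda_{r+1}\le\|Z\|_{\rm op}^2$. We use the bound ${\rm P}(\|Z\|_{\rm op}>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). It yields
\[
\E\ell_{r+1}\le4\sqrt{np}+p+\sqrt{2\pi}(\sqrt n+\sqrt p)+2\le9\sqrt{np}.
\]
Hence $\E L\le19\sqrt{np}$ and $\E\gamma\ge b/(19\sqrt{np})$. Jensen's inequality now gives \eqref{gain0}.
\end{proof}

By Theorems~\ref{th:limit} and \ref{th:explicit}, for $r\ge1$ a doubly minimax estimator with $\Delta_r>0$ exists if and only if $r\le p-3$. If in addition $r\le p/2$, the best value of $\Delta_r$ lies between two absolute positive multiples of $p\sqrt{np}$. This includes fixed $p$, where the best reduction grows like $\sqrt n$.

\section{Optimal improvement by additional bulk shrinkage}\label{sec:bulk}
The proof of Theorem~\ref{th:limit} suggests shrinking the bulk of the singular values by the fraction $s=\sqrt{p/n}$. We do so when the spectrum resembles that of pure noise, and we use $H_0$ to pay for the transition. Put
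\[
X=\frac{S-(n+p)I_p}{\sqrt{np}},
\]
with eigenvalues $x_1\ge\dots\ge x_p$. For $\tau\ge-1$, define the probability measure
\[
\nu_\tau({\rm d}x)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1-\tau x+\tau^2)}\,{\rm d}x+1_{\{\tau>1\}}(1-\tau^{-2})\,\delta_{\tau+1/\tau}({\rm d}x).
\]
For nonreal $w$, let $e=e(w)$ be the root of $e^2+we+1=0$ with $|e|<1$. Stieltjes inversion shows that
\[
m_\tau(w):=\int\frac{\nu_\tau({\rm d}x)}{x-w}=\frac1{\tau+1/e}.
\]
The measure $\nu_{-s}$ is the Marchenko--Pastur law on the scale of $X$. The atom of $\nu_\tau$ is the familiar outlier of the spiked model (Benaych-Georges and Nadakuditi, 2012). Shabalin and Nobel (2013) and Gavish and Donoho (2017) design shrinkers from such limits, without constraints like \eqref{col} and \eqref{row}.

Let $\cQ$ be the algebra of real rational functions that vanish at infinity and have poles only at $\pm{\rm i}$. Let $\Gamma$ consist of the two positively oriented circles of radius $1/2$ about these points. For $q\in\cQ$ and real $x$,
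\begin{equation}\label{cauchy}
q(x)=\frac1{2\pi{\rm i}}\oint_\Gamma\frac{q(w)}{x-w}\,{\rm d}w.
\end{equation}

\begin{lemma}\label{lem:shape}
For $0<\varepsilon<1/2$ there are $\eta\in\cQ$ and $c_0>0$ such that
\begin{itemize}
\item[(i)] $2\int\eta\,{\rm d}\nu_\tau-(1+\tau)\int\eta^2{\rm d}\nu_\tau\ge c_0/(1+\tau)$ for every $\tau\ge0$;
\item[(ii)] $|\eta-1|+|\eta'|\le2\varepsilon$ on $[-2,2]$;
\item[(iii)] $-\varepsilon/\{234(1+x_+)\}\le\eta(x)\le1$ for every real $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Denote the left side of (i) by $Q_\tau(\eta)$. Set $\eta_*=1$ on $[-2,2]$ and $\eta_*(\tau+1/\tau)=1/(1+\tau)$ for $\tau>1$. Direct substitution gives
\[
Q_\tau(\eta_*)=(1-\tau)_+,\qquad\int\eta_*\,{\rm d}\nu_\tau=\min(1,1/\tau).
\]
Consequently
\[
Q_\tau((1-\varepsilon)\eta_*)=(1-\varepsilon)^2Q_\tau(\eta_*)+2\varepsilon(1-\varepsilon)\int\eta_*\,{\rm d}\nu_\tau\ge\frac\varepsilon{1+\tau}.
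\]
Smooth the jump of $(1-\varepsilon)\eta_*$ on a short interval to the right of $2$, keeping the values in $[0,1-\varepsilon]$. This changes $Q_\tau$ only for $\tau$ slightly above one, and then by $O(1-\tau^{-2})$. So the bound persists with $\varepsilon/2$ in place of $\varepsilon$.

For $x>2$ we have $\eta_*=-e/(1-e)$, which is analytic at infinity and vanishes there. Extend the smoothed function to $x<-2$, smoothly and with values in $[-\varepsilon/500,1-\varepsilon]$, so that it equals $-(1-\varepsilon)e/(1-e)$ for very negative $x$. Call the result $\eta_1$.

The function $(x-{\rm i})\eta_1(x)$ is smooth on the circle $\mathbb R\cup\{\infty\}$. Its Fourier series in $(x-{\rm i})/(x+{\rm i})$ converges in $C^1$. Divide a partial sum by $x-{\rm i}$ and take the real part. This gives $\eta\in\cQ$ with $\sup(1+|x|)|\eta-\eta_1|$ and $\sup_{[-2,2]}|\eta'-\eta_1'|$ as small as we wish, so (ii) and (iii) hold. Finally, $\int(1+|x|)^{-k}{\rm d}\nu_\tau\le C(1+\tau)^{-k}$ for $k=1,2$. Hence (i) holds with $c_0=\varepsilon/4$.
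\end{proof}

For $\delta>0$ define
\[
T=\max_{w\in\Gamma}\Bigl|\frac1p\tr(X-w)^{-1}-m_{-s}(w)\Bigr|,\qquad\chi=\min\{1,(2-T/\delta)_+\}.
\]
Let $H_0$ be the multiplier \eqref{H0} with $r=\lfloor p/2\rfloor$. Our estimator uses
\begin{equation}\label{Hfinal}
H=(1-\varepsilon)H_1+\varepsilon H_0,\qquad H_1=s\chi\,\eta(X).
\end{equation}

Exact minimaxity requires errors that are small relative to $1/(1+\tau)$, where $\tau$ measures the signal in the direction considered. The next lemma provides this. Fix a singular pair with singular value $\theta$, and put $\tau=\theta^2/\sqrt{np}$. In orthonormal bases beginning with $u$ and $v$,
\[
Y=\begin{pmatrix}Y_{11}&\beta^\top\\ \alpha&Y'\end{pmatrix},
\]
where $Y_{11}-\theta$, $\alpha$ and $\beta$ are standard normal, independent of each other and of $Y'$. Define $X'$ and $T'$ by the formulas for $X$ and $T$, with $S'=Y'^\top Y'$ in place of $S$ and the same normalizing constants. By interlacing, the eigenvalue counting functions of $X$ and $X'$ differ by at most two. Their resolvent traces therefore differ by $O(1)$ on $\Gamma$, and
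\begin{equation}\label{TT}
|T-T'|\le C/p.
\end{equation}
We write $O_*(t)$ for a variable whose conditional $L^k$ norm given $Y'$ is at most $C_kt$ for each $k$, uniformly in $n$, $p$, $M$, $Y'$ and $w\in\Gamma$.

\begin{lemma}\label{lem:resolvent}
Let $B=(X-w)^{-1}$ and $\omega=T'+p^{-1/2}$. Then
\begin{align}
1-\frac{y^\top By}{\sqrt{np}}&=1-(\tau+s)m_\tau(w)+O_*\Bigl(\frac\omega{1+\tau}\Bigr),\label{resA}\\
v^\top SBv-y^\top By&=(n-p)m_\tau(w)+O_*\Bigl(\frac{n\omega}{1+\tau}\Bigr),\label{resB}\\
v^\top Bv&=\frac{m_\tau(w)}{1-se}+O_*\Bigl(\frac\omega{1+\tau}\Bigr).\label{resC}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:res}. Note that $1-(\tau+s)m_\tau=m_\tau/m_{-s}$. On $\Gamma$, the quantities $(1+\tau)|m_\tau|$, $|m_{-s}|$ and $|1-se|$ lie between absolute positive constants.

\begin{theorem}\label{th:sharp}
For every $0<\varepsilon<1/11$ there are $\delta,\rho>0$ and $p_0$ with the following property. For all $n\ge p\ge p_0$, the estimator $\hat M_H$ given by \eqref{Hfinal} is doubly minimax, and
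\[
\Delta_r(\hat M_H)\ge(1-11\varepsilon)\bigl(2p\sqrt{np}-p^2\bigr)\qquad\text{for every }r\le\rho p.
\]
Consequently \eqref{main} holds.
\end{theorem}
\begin{proof}
Constants may depend on $\eta$, but not on $\delta$, $n$, $p$ or $M$. We take $\delta$ small and then $p$ large. Fix a singular pair, and let $\mathcal E=\{T'\le3\delta\}$. By \eqref{TT}, $T\le4\delta$ on $\mathcal E$. Off $\mathcal E$ we have $T>2\delta$, so $H_1$ and its derivatives vanish there.

\emph{The margin supplied by $H_0$.} By \eqref{cauchy}, $|p^{-1}\tr q(X)-\int q\,{\rm d}\nu_{-s}|\le C_qT$ for $q\in\cQ$. By the Stone--Weierstrass theorem, we can choose $q$ uniformly close to a continuous function between $1_{[-2,2]}$ and $1_{[-3,3]}$. Thus, for small $\delta$, the condition $T\le4\delta$ implies $x_{\lfloor p/2\rfloor+1}\le3$. Since $\ell_k=\sqrt{np}\,(x_k+s+2)_+$, it also implies $L\le13\sqrt{np}$. Using $b\ge p/2$ and $(b-2)/3\ge p/18$, we find
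\begin{equation}\label{floor}
\tfrac29\gamma\sqrt{np}\ge\frac p{117},\qquad H_0\succeq\frac s{234}(I_p+X_+)^{-1}\qquad\text{if }T\le4\delta.
\end{equation}
Now $v^\top(I_p+X_+)^{-1}v$ is at least a constant times $|v^\top Bv|$. On $\mathcal E$, the conditional mean of the latter is at least a constant times $1/(1+\tau)$, by \eqref{resC}. So \eqref{slack} gives, for some $c_1>0$,
\begin{equation}\label{margin}
\max\Bigl\{\frac{\cR_u(H_0)}p,\frac{\cC_v(H_0)}n\Bigr\}\le-\frac{c_1s}{1+\tau}\,{\rm P}(\mathcal E).
\end{equation}

\emph{The row risk of $H_1$.} The left side of \eqref{resA} is $O_*(1/(1+\tau))$. Taking its imaginary part gives
\begin{equation}\label{imag}
\frac{y^\top(I_p+X^2)^{-1}y}{\sqrt{np}}=O_*\Bigl(\frac1{1+\tau}\Bigr).
\end{equation}
We have $\cD B=-(B\tr B+B^2)/\sqrt{np}$ and $\tr B=p\{m_{-s}+O(\omega)\}$. Hence, by \eqref{resA} and \eqref{imag},
\[
\tr B+y^\top(\cD B)y=\tr B\Bigl(1-\frac{y^\top By}{\sqrt{np}}\Bigr)-\frac{y^\top B^2y}{\sqrt{np}}
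=p\,m_\tau(w)+O_*\Bigl(\frac{p\omega}{1+\tau}\Bigr).
\]
Integrate this identity against $\eta(w)$, and \eqref{resA} against $\eta(w)^2$, using \eqref{cauchy}. Since $s^2\sqrt{np}=ps$, the integrand in \eqref{Ru} for the multiplier $s\eta(X)$ equals
\[
U=ps\Bigl\{(\tau+s)\int\eta^2{\rm d}\nu_\tau-2\int\eta\,{\rm d}\nu_\tau+O_*\Bigl(\frac\omega{1+\tau}\Bigr)\Bigr\}.
\]
Let $U_1$ be the corresponding integrand for $H_1$. As $\chi^2\le\chi$,
\[
U_1\le\chi U-4s\sum_k(\partial_k\chi)\,\eta(x_k)\,(V^\top y)_k^2,\qquad|\partial_k\chi|\le\frac C{\delta p\sqrt{np}\,(1+x_k^2)}.
\]
Lemma~\ref{lem:shape}(i), the bound $s\le1$ and \eqref{imag} now give
\begin{equation}\label{U1}
U_1\le\frac{ps}{1+\tau}\Bigl[\chi\{-c_0+O_*(\omega)\}+O_*\Bigl(\frac1{\delta p}\Bigr)\Bigr].
\end{equation}

\emph{The column risk of $H_1$.} The row and column losses of a singular pair have the same cross term $-2\theta u^\top\hat M_{H_1}v$. Also $\E[v^\top Sv-\|y\|^2]=n-p$. So, with $\Phi=2H_1-H_1^2$,
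\[
\cC_v(H_1)=\E[U_1-(v^\top S\Phi v-y^\top\Phi y)].
\]
By \eqref{resB} and \eqref{cauch y},
\[
v^\top S\Phi v-y^\top\Phi y=s\chi\Bigl\{(n-p)\int(2\eta-s\chi\eta^2)\,{\rm d}\nu_\tau+O_*\Bigl(\frac{n\omega}{1+\tau}\Bigr)\Bigr\}.
\]
The integral is at least $c_0/(1+\tau)$. Hence the integrand of $\cC_v(H_1)$ satisfies \eqref{U1} with $ns$ in place of $ps$.

\emph{Minimaxity.} By \eqref{TT}, $\chi$ differs by at most $C/(\delta p)$ from a nonnegative function of $Y'$. On $\mathcal E$ we have $\omega\le3\delta+p^{-1/2}$, so the conditional mean of $-c_0+O_*(\omega)$ is negative. Both integrands vanish off $\mathcal E$. Therefore
\[
\max\Bigl\{\frac{\cR_u(H_1)}p,\frac{\cC_v(H_1)}n\Bigr\}\le\frac C{\delta p}\,\frac s{1+\tau}\,{\rm P}(\mathcal E).
\]
The risks are convex in the multiplier. By \eqref{margin}, $\cR_u(H)\le0$ and $\cC_v(H)\le0$ as soon as $C/(\delta p)\le\varepsilon c_1$. Lemma~\ref{lem:shape}(iii) and \eqref{floor} show that $O\preceq H\preceq I_p$. Lemma~\ref{lem:pairs} then proves that $\hat M_H$ is doubly minimax.

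\emph{The risk at low rank.} Summing \eqref{Cv} over an orthonormal basis gives
\[
np-R(M,\hat M_{H_1})=\E[2n\tr H_1-\tr\{S(H_1^2-2\cD H_1)\}].
\]
Let $\hat\nu$ be the empirical distribution of the $x_k$, and let $l(x)=1+s^2+sx$, so that $\lambda_k=n\,l(x_k)$. Up to $O(1/(\delta p))$, the integrand divided by $nps$ is
\begin{equation}\label{functional}
2\chi\int\eta\,{\rm d}\hat\nu-s\chi^2\int l\eta^2{\rm d}\hat\nu+2s\chi\iint l(x)\frac{\eta(x)-\eta(x')}{x-x'}\,\hat\nu({\rm d}x)\hat\nu({\rm d}x').
\end{equation}
By \eqref{cauchy} and the identity $l(x)/(x-w)=s+l(w)/(x-w)$, the three integrals are bounded. For the same reason, they change by $O(T)$ when $\hat\nu$ is replaced by $\nu_{-s}$. We have $l\ge0$ on $[-2,2]$ and $\int l\,{\rm d}\nu_{-s}=1$. So on $\{T\le\delta\}$, Lemma~\ref{lem:shape} bounds \eqref{functional} below by $2-s-8\varepsilon-C\delta$.

At $M=O$, let $p\to\infty$ with $s\to s_0\in[0,1]$. Then $\hat\nu$ converges weakly in probability to $\nu_{-s_0}$. This is the theorem of Marchenko and Pastur (1967) for $s_0>0$, and of Bai and Yin (1988) for $s_0=0$. Passing to subsequences shows that $T\to0$ in probability, uniformly in $n\ge p$.

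If $\rank M\le\rho p$, then $S-Z^\top Z$ has rank at most $2\rho p$, which changes $T$ by at most $C\rho$. Choose $\rho$ with $C\rho\le\delta/2$. Then ${\rm P}(T\le\delta)\to1$ uniformly over these $M$. For small $\delta$ and large $p$, it follows that
\[
np-R(M,\hat M_{H_1})\ge nps\,(2-s-10\varepsilon).
\]
The stated bound follows from convexity, since $R(M,\hat M_{H_0})\le np$, $2-s\ge1$ and $nps(2-s)=2p\sqrt{np}-p^2$. Together with \eqref{upper}, it gives \eqref{main}.
\end{proof}

The estimator \eqref{Hfinal} does not use the rank of $M$. For $n=p$ it is minimax under the matrix quadratic loss, and its risk at low rank is at most $11\varepsilon$ times that of $Y$.

We have not made $p_0$ explicit, and we do not prove that \eqref{upper} is asymptotically attained when $r$ is proportional to $p$. It also remains open whether a prior as simple as the double shrinkage priors attains \eqref{main}.

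\appendix
\section{Row-wise and column-wise Stein identities}
\begin{lemma}\label{lem:stein}
For a multiplier $H$ and unit vectors $u,v$, with $y=Y^\top u$,
\begin{align*}
\E[u^\top ZHy]&=\E[\tr H+y^\top(\cD H)y],\\
\E[v^\top Z^\top YHv]&=\E[\tr H+v^\top\{(n-p)H+S\,\cD H\}v].
\end{align*}
\end{lemma}
\begin{proof}
The map $Y\mapsto YH$ is locally Lipschitz, and it and its derivatives grow at most polynomially. By Gaussian integration by parts, the left sides are the expected divergences of $Hy$ in $y$ and of $YHv$ in $Yv$.

We compute them at a point of differentiability with distinct eigenvalues, in the singular bases of $Y$. Write $e_k$ for the basis vectors and $h_{kl}=(h_k-h_l)/(\lambda_k-\lambda_l)$. A perturbation $\dot S$ produces $\dot H_{kl}=h_{kl}\dot S_{kl}$ for $k\ne l$, and $\dot H_{kk}=\sum_l(\partial_lh_k)\dot S_{ll}$.

For $\dot Y=ue_k^\top$ we have $\dot S=e_ky^\top+ye_k^\top$. The first divergence is therefore
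\[
\tr H+\sum_k\Bigl(2y_k^2\,\partial_kh_k+\sum_{l\ne k}h_{kl}y_l^2\Bigr)=\tr H+y^\top(\cD H)y.
\]
For $\dot Y=e_kv^\top$ we have $\dot S=\sqrt{\lambda_k}(e_kv^\top+ve_k^\top)$ if $k\le p$, and $\dot S=O$ otherwise. The second divergence is
\[
n\,v^\top Hv+\sum_k\lambda_k\Bigl(2v_k^2\,\partial_kh_k+\sum_{l\ne k}h_{kl}v_l^2\Bigr).
\]
Substituting $\lambda_kh_{kl}=\lambda_lh_{kl}+h_k-h_l$ gives the stated expression.
\end{proof}

\section{Proof of Lemma~\ref{lem:resolvent}}\label{app:res}
Let $z=n+p+w\sqrt{np}$. On $\Gamma$ we have $|z|\le4n$ and $|\operatorname{Im}z|\ge\sqrt{np}/2$. Define
\begin{align*}
q_1&=-\frac z{\sqrt{np}}\{1+\alpha^\top(Y'Y'^\top-z)^{-1}\alpha\},&q_2&=1+\beta^\top(S'-z)^{-1}\beta,\\
q_3&=\frac{Y_{11}-\alpha^\top Y'(S'-z)^{-1}\beta}{(np)^{1/4}},&d&=q_3^2+q_1q_2.
\end{align*}
The inverse of $\left(\begin{smallmatrix}-zI_n&Y\\Y^\top&-I_p\end{smallmatrix}\right)$ has diagonal blocks $(YY^\top-z)^{-1}$ and $z(S-z)^{-1}$, and upper right block $Y(S-z)^{-1}$. The Schur complement of this matrix on the two coordinates $u,v$ is
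\[
\begin{pmatrix}-zq_2&(np)^{1/4}q_3\\(np)^{1/4}q_3&\sqrt{np}\,q_1/z\end{pmatrix}.
\]
Inverting it gives
\begin{equation}\label{schur}
1-\frac{y^\top By}{\sqrt{np}}=\frac{q_1}d,\qquad v^\top Bv=\frac{q_2}d,\qquad v^\top SBv-y^\top By=\frac{zq_2+\sqrt{np}\,q_1}d.
\end{equation}

Put $m'=p^{-1}\tr(X'-w)^{-1}$. The matrix $Y'Y'^\top$ has the eigenvalues of $S'$ together with $n-p$ zeros. Thus the conditional means of $q_1,q_2,q_3$ given $Y'$ are, respectively,
\[
-w-2s-(1+s^2+sw)m',\qquad1+sm',\qquad\sqrt\tau.
\]
In particular, the conditional mean of $zq_2+\sqrt{np}\,q_1$ is exactly $n-p$. With $\lambda_k'$ the eigenvalues of $S'$, the three conditional variances are at most
\[
\frac2{np}\Bigl(n-p+\frac{4|z|^2}n\Bigr),\qquad\frac8n,\qquad\frac1{\sqrt{np}}\Bigl(1+\sum_k\frac{\lambda_k'}{|\lambda_k'-z|^2}\Bigr).
\]
Each is $O(1/p)$; for the last, use $\lambda_k'\le|\lambda_k'-z|+|z|$. All $L^k$ norms of Gaussian polynomials of degree at most two are equivalent, with constants independent of the dimension (Janson, 1997, Theorem 5.10). So each $q_j$ differs from its conditional mean by $O_*(p^{-1/2})$.

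Now $|m'-e/(1-se)|\le T'$ and $1+s^2+sw=(1-se)(1-s/e)$. Hence
\begin{equation}\label{q}
\begin{gathered}
q_1=\frac1e-s+O_*(\omega),\qquad q_2=\frac1{1-se}+O_*(\omega),\qquad q_3=\sqrt\tau+O_*(\omega),\\
zq_2+\sqrt{np}\,q_1=n-p+O_*(n\omega).
\end{gathered}
\end{equation}

It remains to control $1/d$. By \eqref{schur}, $|q_2/d|\le2$. By the Sherman--Morrison formula,
\[
\frac1{|q_2|}=|1-\beta^\top(S'+\beta\beta^\top-z)^{-1}\beta|\le1+\frac{2\|\beta\|^2}{\sqrt{np}}.
\]
Thus $1/d=O_*(1)$. Since $\omega$ is bounded, $q_3^2/d=1-q_1q_2/d=O_*(1)$ as well. The inequality $\tau\le2|q_3|^2+2|q_3-\sqrt\tau|^2$ then gives $1/d=O_*(1/(1+\tau))$.

By \eqref{q}, $d=1/m_\tau+O_*((1+\sqrt\tau)\omega)$. Therefore
\[
\frac1d=m_\tau(w)+O_*\Bigl(\frac\omega{1+\tau}\Bigr).
\]
Substituting this and \eqref{q} into \eqref{schur} proves \eqref{resA}--\eqref{resC}.\qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}\small
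\item Abu-Shanab, R., Kent, J. T. and Strawderman, W. E. (2012). Shrinkage estimation with a matrix loss function. \emph{Electronic Journal of Statistics} \textbf{6}, 2347--2355.
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Annals of Probability} \textbf{16}, 863--875.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis} \textbf{111}, 120--135.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} \textbf{8}, 1--14.
\item Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). \emph{Journal of the American Statistical Association} \textbf{70}, 417--427.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} \textbf{1}, 317--366. North-Holland.
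\item Donoho, D. L. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Annals of Statistics} \textbf{42}, 2413--2440.
\item Efron, B. and Morris, C. (1972a). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} \textbf{59}, 335--347.
\item Efron, B. and Morris, C. (1972b). Limiting the risk of Bayes and empirical Bayes estimators, Part II: the empirical Bayes case. \emph{Journal of the American Statistical Association} \textbf{67}, 130--139.
\item Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. \emph{IEEE Transactions on Information Theory} \textbf{63}, 2137--2152.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}, 13--22.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
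\item Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} \textbf{1}, 457--483.
\item Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
\item Matsuda, T. (2023). Matrix quadratic risk of orthogonally invariant estimators for a normal mean matrix. arXiv:2305.08385.
\item Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} \textbf{102}, 843--854.
\item Matsuda, T., Komaki, F. and Strawderman, W. E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.
\item Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} \textbf{109}, 503--519.
\item Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{Journal of Multivariate Analysis} \textbf{118}, 67--76.
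\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium} \textbf{1}, 197--206.
\item Stein, C. (1974). Estimation of the mean of a multivariate normal distribution. \emph{Proceedings of the Prague Symposium on Asymptotic Statistics} \textbf{2}, 345--381.
\end{description}
\end{document}
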